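# Minimax Rates for Gene Effects in a Two-Way Semilinear Model with Non-Exchangeable Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the two-way semilinear model each array has its own nonparametric normalization curve. The root-$n$ theory for a gene effect assumes that the intensities within an array are exchangeable. We ask what $n$ arrays of $J$ genes can reveal when this fails. We consider the direct comparison design with normal errors and $\alpha$-Hölder curves. The intensity density may vary between arrays. It changes by a bounded factor when one intensity is moved, and by a factor of at most $e^\eta$ when two genes are exchanged. We find the minimax risk up to constants free of $n$, $J$ and $\eta$. For $\eta\le1$, the root-$n$ rate is attainable if and only if $n\eta^2=O(J^{2\alpha})$. For fixed $J$, $\eta>0$ and $\alpha\ge1$, the rate is $(n\log^{m-1}n)^{-1/3}$, where $m=\min(\lfloor\alpha\rfloor,J-1)$. If the intensities are also independent across genes, the exponent of the logarithm exactly doubles. For fixed $J$ and $\eta>0$, least squares with fewer basis functions than genes is not uniformly consistent.

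*Key words and phrases:* Exchangeability, incidental parameters, microarray, minimax rate, normalization, singular integral.

## 1. Introduction

A two-channel microarray records a log-ratio $y$ and an average log-intensity $x$ for each of $J$ genes. Dye effects add to $y$ a bias that depends on $x$ and differs between arrays. This bias is commonly removed by regressing $y$ on $x$ within each array (Yang et al. (2002)). The two-way semilinear model (TW-SLM) of Huang, Wang and Zhang (2005) and Huang and Zhang (2005) fits the curves and the gene effects jointly. Fan, Peng and Huang (2005) studied a related model with replications within arrays.

Huang and Zhang (2005) observed that the number $n$ of arrays is both the sample size for the gene effects and the number of unknown curves. Yet their limit theorem for a single gene puts no upper limit on $n$. The reason is their Condition A, under which the intensities in an array are exchangeable. The part of a curve that the data cannot resolve then has the same mean at every gene, and it averages out over arrays. But genes differ in abundance, and without exchangeability the unresolved parts may accumulate. Do further arrays still help at the rate $n^{-1/2}$? If not, how much do they help?

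We answer this for the direct comparison design, under the conditions of Section 2. If $\eta\le1$ measures the departure from exchangeability and $\alpha$ is the smoothness of the curves, the answer depends on the single number $n\eta^2/J^{2\alpha}$. While it is bounded, the root-$n$ rate is attainable. Beyond that point, the useful arrays for a gene are those in which its intensity is unusually close to those of other genes. For fixed $J$ and $\alpha\ge1$, the rate is then a cube root with a logarithmic gain. We determine this gain exactly, both with and without independence among the genes.

The closest earlier work concerns short panels with unit-specific linear coefficients. Chamberlain (1992) treated the regular case. Graham and Powell (2012) and Sasaki and Ura (2021) estimated time effects from units whose regressors hardly move, assuming that certain conditional means are smooth. For $J=2$ our estimator uses the same idea. For variance estimation with one unknown regression function, close pairs were used by Shen, Gao, Witten and Han (2020) and were combined with polynomial correction by Dobriban, Mukherjee, Robins and Wang (2026). Aronow and Lopatto (2026) obtained nearly matching bounds for that problem. Our lower bounds perturb the design density together with the regression function, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). The parameter $\eta$ is modeled on the sensitivity parameter of Rosenbaum (1987). To our knowledge, the rates below do not follow from these works.

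## 2. The Model and Departures from Exchangeability

For $n\ge1$ and $J\ge2$, the TW-SLM for direct comparison is
$$y_{ij}=f_i(x_{ij})+\beta_j+\varepsilon_{ij},\qquad i\le n,\quad j\le J,\qquad \sum_j\beta_j=0. \tag{2.1}$$
The vectors $\mathbf x_i=(x_{i1},\dots,x_{iJ})'\in[0,1]^J$ are independent, with unknown densities $p_i$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the intensities. We write $f(\mathbf x)=(f(x_1),\dots,f(x_J))'$.

The curves belong to the Hölder class $\mathcal F_{\alpha,L}$. This consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, the last being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Fix $B>1$ and $0\le\eta\le\infty$. Each $p=p_i$ satisfies the following almost everywhere.

**Condition R.** *$p(\mathbf x)\le Bp(\mathbf x^*)$ when $\mathbf x$ and $\mathbf x^*$ differ in one coordinate.*

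**Condition E.** *$p(\mathbf x)\le e^\eta p(\tau\mathbf x)$ for every transposition $\tau$ of two coordinates.*

Under Condition R, the conditional density of one intensity given any set of the others lies in $[1/B,B]$. Condition E is exchangeability when $\eta=0$ and is void when $\eta=\infty$. No smoothness is required of $p_i$.

Let $\Theta_\eta$ be the set of all such $(\boldsymbol\beta,f_1,\dots,f_n,p_1,\dots,p_n)$. Let $\Theta_\eta^{\rm ind}$ be the subset on which each $p_i$ is a product of $J$ densities. Put
$$\bar\eta=\min(\eta,1),\qquad N=n\bar\eta^2/J^{2\alpha},\qquad m=\min(\lfloor\alpha\rfloor,J-1).$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(\alpha,L,\sigma,B)$.

## 3. Estimation by Interpolation and Its Computation

We remove a curve at one gene by interpolating from nearby genes. Let $\mathbf k=(k_1,\dots,k_q)$ be distinct genes other than $j$. For $\mathbf a\in\mathbb R^J$, define
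$$\Delta_{j,\mathbf k}\mathbf a=a_j-\sum_{r=1}^q\ell_ra_{k_r},\qquad \ell_r=\prod_{s\ne r}\frac{x_j-x_{k_s}}{x_{k_r}-x_{k_s}}.$$
This contrast annihilates constants. In terms of divided differences,
$$\Delta_{j,\mathbf k}f(\mathbf x)=f[x_j,x_{k_1},\dots,x_{k_q}]\prod_r(x_j-x_{k_r}). \tag{3.1}$$

Given weights $W_{j,\mathbf k}(\mathbf x)\ge0$, let $T(\mathbf x)$ be the matrix with $(T\mathbf a)_j=\sum_{\mathbf k}W_{j,\mathbf k}\Delta_{j,\mathbf k}\mathbf a$. We make one pass through the arrays, in the manner of Robbins and Monro (1951):
$$\boldsymbol\theta_1=\mathbf y_1,\qquad \boldsymbol\theta_i=\boldsymbol\theta_{i-1}+\gamma_iT(\mathbf x_i)(\mathbf y_i-\boldsymbol\theta_{i-1}),\qquad \gamma_i=\frac{M_1}{vi+M_2}. \tag{3.2}$$
The estimator is $\widehat\beta_j=\theta_{nj}-J^{-1}\sum_k\theta_{nk}$. Here $M_1$ and $M_2/M_1$ are large constants, and $v$ is the order of the fraction of arrays used for each gene.

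**Example 1.** Nearest neighbors. Let $q=\min(\lceil\alpha\rceil,J-1)$ and $0<t\le1$. For a large constant $M_0$, put
$$\mathcal U_t=\{\mathbf u\in(0,1/(4B)]^q:\ M_0u_r\le u_{r+1}\text{ for }r<q,\ \ u_1\cdots u_m\le t\}.$$
If $\alpha<1$, replace the last constraint by $u_1^\alpha\le t$. Set $W_{j,\mathbf k}=1$ if $k_1,\dots,k_q$ are the nearest neighbors of $j$ in order and $(J|x_j-x_{k_r}|)_{r\le q}\in\mathcal U_t$. Otherwise set $W_{j,\mathbf k}=0$. Let $v$ be the volume of $\mathcal U_t$.

**Example 2.** Dyadic weights, for fixed $J$ and $m\ge2$. Let $\varphi\ge0$ be smooth, even and supported in $1/2\le|w|\le2$, with $\sum_{l\in\mathbb Z}\varphi(2^lw)=1$ for $w\ne0$. For a large integer $H$, let
$$I_r=\{l\in\mathbb Z:|m(m+1)l/H-2(m+1-r)|\le1/2\}.$$
Let $\mathcal L$ be the set of $\mathbf l\in I_1\times\dots\times I_m$ with $\sum_rl_r=H$. Take $q=m$, $v=2^{-H}H^{m-1}$ and
$$W_{j,\mathbf k}=1\{1/4\le x_j\le3/4\}\sum_{\mathbf l\in\mathcal L}\prod_{r=1}^m\varphi\big(2^{l_r}(x_j-x_{k_r})\big).$$

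## 4. Minimax Rates and a Bound for Least Squares

All proofs are in the Appendix.

### 4.1. Rates for all numbers of arrays and genes

For $N\le1$, set $t_N=1$ and $V(N)=1$. For $N>1$, set $V(N)=Nt_N^2$, where
$$t_N=\begin{cases}N^{-\alpha/(2\alpha+1)},&\alpha<1,\\ \{N\log^{m-1}(eN)\}^{-1/3},&\alpha\ge1.\end{cases}$$

**Theorem 1.** *The following hold for all $n\ge1$, $J\ge2$ and $0\le\eta\le\infty$.*

(i) *The estimator of Example 1 with $t=t_N$ satisfies*
$$\sup_{\Theta_\eta}\max_jE(\widehat\beta_j-\beta_j)^2\le CV(N)/n.$$

(ii) *There is a prior on $\Theta_\eta$ under which every estimator of every $\beta_j$ has Bayes mean squared error at least $cV(N)/n$.*

*Hence the minimax risk is of order $V(N)/n$, both for one gene and for the average over genes.*

In terms of root mean squared error, the rate is $n^{-1/2}$ for $N\le1$. For $N>1$ it is
$$\Big\{\frac{\bar\eta}{(nJ)^\alpha}\Big\}^{1/(2\alpha+1)}\ \text{ if }\alpha<1,\qquad \Big\{\frac{\bar\eta}{nJ^\alpha\log^{m-1}(eN)}\Big\}^{1/3}\ \text{ if }\alpha\ge1. \tag{4.1}$$
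In the usual microarray regime $n=O(J)$, exchangeability is therefore not needed for the root-$n$ rate when $\alpha\ge1/2$. For fixed $J$, every $\eta>0$ eventually destroys that rate, however smooth the curves are.

The cost for confidence intervals is paid even when the intensities happen to be exchangeable.

**Corollary 1.** *Let $0<a<1/2$. If an interval covers $\beta_j$ with probability at least $1-a$ throughout $\Theta_\eta$, then the supremum of its expected length over $\Theta_0$ is at least $c\{V(N)/n\}^{1/2}$. Here $c$ also depends on $a$.*

**Remark.** Suppose instead that the $\mathbf x_i$ are exactly uniform, but $f_i\in\mathcal F_{\alpha,L}$ is random and may depend on $\mathbf x_i$. Let the pairs $(\mathbf x_i,f_i)$ be independent of each other and of the errors. The proof of Theorem 1 shows that the minimax risk is again of order $V(N)/n$, with $\bar\eta=1$.

### 4.2. Independent intensities

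One might suspect that the slow rate is caused by dependence among the genes. The next theorem shows that, for fixed $J$, such dependence affects only the logarithm.

**Theorem 2.** *Fix $J\ge2$, $\alpha\ge1$ and $\eta>0$. For each $j$, as $n\to\infty$,*
$$\inf_{\widetilde\beta_j}\sup_{\Theta_\eta^{\rm ind}}E(\widetilde\beta_j-\beta_j)^2\asymp\{n\log^{2(m-1)}n\}^{-2/3}. \tag{4.2}$$
*The constants may depend on $J$ and $\eta$. The rate is attained by Example 1 if $m=1$, and by Example 2 with $2^H\asymp(n/\log^{m-1}n)^{1/3}$ if $m\ge2$.*

For example, with three genes and $\alpha=2$, the root mean squared error is of order $(n\log n)^{-1/3}$ in general and $(n\log^2n)^{-1/3}$ under independence. The estimator pools about $\log^{m-1}n$ combinations of scales. A general density can bias all of them in the same direction. Under a product density, their total bias is no larger in order than the worst-case bias of a single one.

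### 4.3. Semiparametric least squares

The least squares estimator of Huang and Zhang (2005) is
$$\widehat{\boldsymbol\beta}_{LS}=\Big\{\sum_i(I-Q_i)\Big\}^{-1}\sum_i(I-Q_i)\mathbf y_i,$$
with a generalized inverse. Here $Q_i$ is the orthogonal projection onto $\{f(\mathbf x_i):f\in S_i\}$, for a linear space $S_i$ containing the constants. Their theory assumes $\dim S_i\le\kappa^*J$ for some $\kappa^*<1$.

**Theorem 3.** *Suppose $\dim S_i\le\kappa^*J$ with $\kappa^*<1$. Suppose $S_i$ is determined from the set $\{x_{ij},j\le J\}$ by a rule that does not depend on $i$ or $n$. Then, for every $J\ge2$ and $\eta>0$,*
$$\liminf_{n\to\infty}\ \sup_{\Theta_\eta}J^{-1}E\|\widehat{\boldsymbol\beta}_{LS}-\boldsymbol\beta\|^2\ge c\bar\eta^2J^{-2\alpha},$$
*where $c$ also depends on $\kappa^*$.*

Thus least squares has an error floor at the level where the root-$n$ regime ends, while the risk of (3.2) tends to zero.

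### 4.4. A risk inequality and a representation

The upper bounds rest on the following inequality. It allows heteroscedastic errors that are correlated within arrays.

**Theorem 4.** *In (2.1), let the triples $(\mathbf x_i,f_i,\boldsymbol\varepsilon_i)$ be independent, with $|f_i|\le L$. Given $(\mathbf x_i,f_i)$, let each $\varepsilon_{ij}$ have mean zero and variance at most $\sigma^2$. Suppose that $0<v\le1$ and that $T=T(\mathbf x_i)$ satisfies, for all $i$ and all $j\ne k$,*

(a) *$T\mathbf 1=0$ and $E\{|T_{jj}|+(\sum_l|T_{jl}|)^2\}\le C_1v$;*

(b) *$ET_{jk}\le-c_1v/J$;*

(c) *$|E(Tf_i(\mathbf x_i))_j-E(Tf_i(\mathbf x_i))_k|\le vb$.*

*For suitable $M_1$ and $M_2$, the estimator (3.2) satisfies*
$$\max_jE(\widehat\beta_j-\beta_j)^2\le C\{b^2+1/(nv)\}.$$
*The constants $M_1,M_2,C$ depend only on $(c_1,C_1,L,\sigma)$.*

For $0<t\le1$, let $F(t)=t^{1/\alpha}$ if $\alpha<1$ and $F(t)=t\log^{m-1}(e/t)$ if $\alpha\ge1$. Then
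$$1/F(t_N)\asymp V(N),\qquad Nt_N^2\le V(N). \tag{4.3}$$
The next theorem says that a gene effect can be hidden completely in all but a fraction $O(F(t))$ of the arrays.

**Theorem 5.** *Let $\eta>0$, $0<t\le1$ and $\delta=c_0\bar\eta J^{-\alpha}t$, where $c_0$ is any sufficiently small constant. For each $\boldsymbol\omega\in[-1,1]^J$ with average $\bar\omega$, there is a prior on $\Theta_\eta$ with $\beta_j=\delta(\omega_j-\bar\omega)$ under which*
$$y_{ij}=f_i^0(x_{ij})+\delta\omega_jU_{ij}+\varepsilon_{ij},\qquad U_{ij}\in\{0,1\},\quad P(U_{ij}=1)\le CF(t). \tag{4.4}$$
*The triples $(\mathbf x_i,f_i^0,\mathbf U_i)$ are i.i.d. and independent of the errors, and their law does not depend on $\boldsymbol\omega$. Moreover, $\mathbf x_i$ is uniform and independent of $f_i^0\in\mathcal F_{\alpha,L}$, and $C$ does not depend on $c_0$. For $\boldsymbol\omega=0$, the prior is carried by $\Theta_0$.*

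## 5. Concluding Remarks

Under the conditions of Section 2, of order $J^{2\alpha}/\bar\eta^2$ arrays can be used at the parametric rate. This is ample for genome-wide arrays. It can be restrictive when curves are fitted to small groups of spots, or when the model is applied to a short panel with many units.

The lower bounds use intensity densities that are rough and vary between arrays. Smooth or common densities define smaller models, in which faster rates may be possible. Condition R excludes genes confined to separate intensity ranges. Our tuning depends on the parameters of the class, and we have not studied adaptation or sharp constants. Theorem 2 is proved only for fixed $J$, and its analogue for growing $J$ remains open.

## Appendix. Proofs

**Proof of Theorem 4.** Let $\mathbf e_i=\boldsymbol\theta_i-\boldsymbol\beta$ and $D_i^2=\max_{j,k}E(e_{ij}-e_{ik})^2$. Then $D_1\le2L+2\sigma$ and $E(\widehat\beta_j-\beta_j)^2\le D_n^2$. With $\gamma=\gamma_i$,
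$$\mathbf e_i=(I-\gamma ET)\mathbf e_{i-1}+\gamma E\{Tf_i(\mathbf x_i)\}+\gamma\boldsymbol\zeta_i.$$
Here $\boldsymbol\zeta_i$ is $T\{f_i(\mathbf x_i)+\boldsymbol\varepsilon_i-\mathbf e_{i-1}\}$ minus its conditional mean given the earlier arrays. Since $(T\mathbf a)_j=\sum_lT_{jl}(a_l-a_j)$, condition (a) and Minkowski's inequality give
$$E\zeta_{ij}^2\le C_1v(D_{i-1}+2L+2\sigma)^2.$$

Take $M_2/M_1$ large, so that $\gamma$ is small. By (a) and (b), $I-\gamma ET$ has unit row sums and all its entries are at least $c_1\gamma v/J$. Thus it equals $c_1\gamma v\mathbf 1\mathbf 1'/J+(1-c_1\gamma v)P$ for a stochastic matrix $P$. Also,
$$(P\mathbf e)_j-(P\mathbf e)_k=\sum_{r,s}P_{jr}P_{ks}(e_r-e_s).$$
Using (c), the orthogonality of $\boldsymbol\zeta_i$ to the past, and convexity, we obtain
$$\begin{aligned}D_i^2&\le\{(1-c_1\gamma v)D_{i-1}+\gamma vb\}^2+C\gamma^2v(D_{i-1}^2+1)\\&\le(1-c_1\gamma v/2)D_{i-1}^2+\gamma vb^2/c_1+C\gamma^2v.\end{aligned}$$
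Take $M_1=4/c_1$ and put $s=i+M_2/v$. Then
$$D_i^2\le(1-2/s)D_{i-1}^2+(2/s)C_2b^2+C_2/(vs^2).$$
Since $(1-2/s)/(s-1)\le1/s-1/s^2$, induction gives $D_i^2\le C_2b^2+C_3/(vs)$ for a large $C_3$. The case $i=1$ holds because then $vs\le1+M_2$. ∎

The lower bounds use a random curve. Let $m_0=\lfloor\alpha\rfloor$. Let $\vartheta=\alpha-m_0$ if $\alpha$ is not an integer, and $\vartheta=1/2$ otherwise. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. With $h_l=2^{-l}/J$, define
$$f_\xi(u)=c_*J^{-\alpha}\sum_{l\ge0}2^{-l(m_0+\vartheta)}\sum_{\nu\in\mathbb Z}\chi(u/h_l-\nu)\sum_{r=0}^{m_0}\xi_{l\nu r}(u/h_l-\nu)^r. \tag{A.1}$$
We call $(l,\nu)$ a *block*. Under the base law, the blocks have independent coefficient vectors with density
$$\pi(\mathbf z)\propto\prod_{r=0}^{m_0}(1-z_r^2)_+^{r_0},\qquad r_0=3+\lceil1/\alpha\rceil.$$

Let $\kappa:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Put $\kappa_\lambda(\mathbf z)=\prod_r\kappa\{(1-z_r^2)/\lambda\}$ and $K_\lambda=\pi\kappa_\lambda$. A *$\lambda$-move by $\mathbf w$* replaces $\mathbf z$ by $\mathbf z-\mathbf w$ with probability $\kappa_\lambda(\mathbf z)$. Otherwise it *fails* and leaves $\mathbf z$ unchanged. It always fails if $\lambda\ge1$.

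**Proposition 1.** (i) *For a small constant $c_*$, $f_\xi\in\mathcal F_{\alpha,L/2}$ whenever all $|\xi_{l\nu r}|\le1$.*

(ii) *Let $\mathbf z\sim\pi$ and $\|\mathbf w\|_\infty\le\lambda/4$. The move fails with probability at most $C\min(1,\lambda^{r_0})$. Its outcome has density $\pi(\mathbf z)\{1+G_\lambda(\mathbf z,\mathbf w)\}$, where $|G_\lambda|\le C\|\mathbf w\|_\infty/\lambda$. The derivatives of $G_\lambda$ in $\mathbf w$ of order $k$ are bounded by $C_k\lambda^{-k}$.*

**Proof.** (i) At most two bumps of each level are nonzero at any point. Hence the derivative of order $r\le m_0$ is bounded by $Cc_*J^{r-\alpha}\sum_l2^{-l\vartheta}\le Cc_*$. This suffices for integer $\alpha$. Otherwise, the increment of the $m_0$th derivative over a distance $d$ is at most
$$Cc_*J^{-\vartheta}\sum_l2^{-l\vartheta}\min(1,2^lJd)\le Cc_*d^\vartheta.$$

(ii) Failure requires $1-z_r^2<2\lambda$ for some $r$, which gives the first bound. The outcome has density $\pi(\mathbf z)-K_\lambda(\mathbf z)+K_\lambda(\mathbf z+\mathbf w)$.

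Let $\mathbf z^*$ be in the support of $K_\lambda$, so that $1-z_r^{*2}\ge\lambda$ for all $r$. The derivatives of $K_\lambda$ of order $k$ at $\mathbf z^*$ are bounded by $C_k\lambda^{-k}\pi(\mathbf z^*)$. If $\|\mathbf z-\mathbf z^*\|_\infty\le\lambda/4$, then $1-z_r^2\ge(7/16)(1-z_r^{*2})$, so $\pi(\mathbf z^*)\le C\pi(\mathbf z)$. The remaining claims follow. ∎

**Proof of Theorem 5.** We construct one array. Draw $\mathbf x$ uniformly, and independently draw $\xi^0$ from the base law. Let $d_{jr}$ be the distance from $x_j$ to its $r$th nearest neighbor. Put $u_{jr}=\min(1,Jd_{jr})$, with $u_{jr}=1$ for $r\ge J$, and
$$\rho_j=u_{j1}\cdots u_{jm_0}\,u_{j,m_0+1}^\vartheta.$$

*Step 1: a block for each gene.* Choose $l$ with $u_{j,m_0+1}/4<2^{-l}\le u_{j,m_0+1}/2$, and let $\nu$ be the integer nearest to $x_j/h_l$. Assign gene $j$ to the block $(l,\nu)$. The bump of this block equals one at $x_j$ and is supported within $3h_l/2$ of $x_j$. Its support therefore contains a set $\mathcal N_j$ of at most $m_0$ other genes. In particular, at most $m_0+1$ genes share a block.

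Multiply the bump by
$$\prod_{k\in\mathcal N_j}\Big(1+\frac{u-x_j}{x_j-x_k}\Big). \tag{A.2}$$
The product equals one at $x_j$ and zero at every other gene. As a polynomial in $u/h_l-\nu$, (A.2) has coefficients bounded by $C\prod_{r\le m_0}(u_{j,m_0+1}/u_{jr})$. Dividing by the amplitude in (A.1) gives a vector $\boldsymbol\phi_j$ with
$$\|\boldsymbol\phi_j\|_\infty\le CJ^\alpha/\rho_j.$$
Adding $\boldsymbol\phi_j$ to the coefficients of this block raises $f_\xi(x_j)$ by one and changes no other $f_\xi(x_k)$.

*Step 2: the moves.* For each occupied block $\mathcal B$, put
$$\lambda_{\mathcal B}=\max_{j\in\mathcal B}\,t/\rho_j,\qquad \mathbf w_{\mathcal B}=\delta\sum_{j\in\mathcal B}\omega_j\boldsymbol\phi_j.$$
Then $\|\mathbf w_{\mathcal B}\|_\infty\le Cc_0\bar\eta\lambda_{\mathcal B}$. Independently for each such block, apply a $\lambda_{\mathcal B}$-move by $\mathbf w_{\mathcal B}$ to $\xi^0_{\mathcal B}$. Call the result $\xi$. Let $U_j$ indicate that the move in the block of gene $j$ fails.

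Set $f=f_\xi+\delta\bar\omega$ and $f^0=f_{\xi^0}$. For small $c_0$ we have $f\in\mathcal F_{\alpha,L}$, and
$$f(x_j)+\beta_j=f^0(x_j)+\delta\omega_jU_j.$$
The law of $(\mathbf x,f^0,\mathbf U)$ does not involve $\boldsymbol\omega$.

*Step 3: the design density.* Given $\mathbf x$, the density of $\xi$ relative to the base law is
$$g(\mathbf x,\xi)=\prod_{\mathcal B}\{1+G_{\lambda_{\mathcal B}}(\xi_{\mathcal B},\mathbf w_{\mathcal B})\}.$$
Each factor is within $Cc_0\bar\eta$ of one. Given $\xi$, the density $p_\xi$ of $\mathbf x$ is proportional to $g(\cdot,\xi)$.

The block of gene $j$, $\boldsymbol\phi_j$ and $\rho_j$ depend only on $x_j$ and the positions of its $m_0+1$ nearest neighbors. On the line, a point is among the $m_0+1$ nearest neighbors of at most $2(m_0+1)$ others. Moving one coordinate thus affects at most $4m_0+5$ genes, and at most twice as many factors. A transposition only exchanges two of the $\omega_j$, so it affects at most two factors.

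For small $c_0$, $p_\xi$ therefore satisfies Conditions R and E. Independent copies of $(f,p_\xi)$ define the prior. If $\boldsymbol\omega=0$, then $p_\xi\equiv1$.

*Step 4: the probability of failure.* We claim that
$$P(\rho_j\le t)\le CF(t). \tag{A.3}$$
Assume $t<1$. On the event that exactly the first $k$ of $u_{j1},\dots,u_{j,m_0+1}$ are less than one, they have a joint density bounded by $2^k$. For independent uniform variables $Z_r$,
$$P(Z_1\cdots Z_k\le t)=t\sum_{r<k}\log^r(1/t)/r!.$$
This handles $1\le k\le m$. The only other case is $k=m_0+1\le J-1$. If $m_0=0$, then $P(Z_1^\alpha\le t)=F(t)$. If $m_0\ge1$, conditioning on the last variable gives
$$P(Z_1\cdots Z_{m_0}Z_{m_0+1}^\vartheta\le t)\le Ct\log^{m_0-1}(e/t)\,EZ_1^{-\vartheta}\le CF(t).$$
This proves (A.3).

It follows that $P(\rho_j\le st)\le Cs^{\max(1,1/\alpha)}F(t)$ for all $s\ge1$. Summing over dyadic $s$ gives $E\min\{1,(t/\rho_j)^{r_0}\}\le CF(t)$. By Proposition 1 and the bound on the number of genes in a block,
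$$\sum_jP(U_j=1)\le C\sum_jE\min\{1,(t/\rho_j)^{r_0}\}\le CJF(t).$$
The terms on the left are equal by symmetry, which proves (4.4). ∎

**Proof of Theorem 1.** (i) We verify the conditions of Theorem 4.

Fix $j$ and $\mathbf k$. By Condition R, the joint density of their $q+1$ intensities lies in $[B^{-q-1},B^{q+1}]$. Given these intensities, all other genes are at distance more than $1/(4BJ)$ from $x_j$ with probability at least $1/2$. Hence
$$cJ^{-q}v\le EW_{j,\mathbf k}\le CJ^{-q}v,$$
with constants free of $M_0$.

On $\{W_{j,\mathbf k}=1\}$, we have $\ell_1\to1$ and $\ell_r\to0$ for $r>1$, uniformly as $M_0\to\infty$. For each $r$ and each $k\ne j$, there are $(J-2)\cdots(J-q)\asymp J^{q-1}$ tuples with $k_r=k$. So (b) holds for large $M_0$. For each $j$ at most one $W_{j,\mathbf k}$ is nonzero, so (a) holds as well.

Let $d_r=|x_j-x_{k_r}|$. If $q=\lceil\alpha\rceil$, apply the recursion for divided differences at the two extreme nodes, which are at least $d_q$ apart. It gives
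$$|f[x_j,x_{k_1},\dots,x_{k_q}]|\le Ld_q^{\alpha-q}.$$
If $q<\lceil\alpha\rceil$, this divided difference is at most $L$, while $q=m$ and $J\le\lceil\alpha\rceil$. In both cases (3.1) yields
$$|(Tf(\mathbf x))_j|\le CJ^{-\alpha}t\sum_{\mathbf k}W_{j,\mathbf k}. \tag{A.4}$$
This gives (c) with $b=CJ^{-\alpha}t$, even if $f$ depends on $\mathbf x$.

Now let $f$ be fixed and $\eta\le1$. If $\tau$ exchanges $j$ and $k$, then $(Tf(\mathbf x))_k$ is the function $(Tf(\mathbf x))_j$ evaluated at $\tau\mathbf x$. By Condition E, their means differ by at most $(e^\eta-1)E|(Tf(\mathbf x))_j|$. Thus (c) holds for every $\eta$ with $b=C\bar\eta J^{-\alpha}t$.

It remains to show that $v\ge cF(t)$. This is clear for $\alpha<1$. For $\alpha\ge1$ it suffices, by monotonicity, to consider small $t$. Fix disjoint closed intervals $E_m<\dots<E_2$ of positive length in $(0,1/(2m))$. Consider the points with

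- $u_r=t^{a_r}$ and $a_r\in E_r$, for $2\le r\le m$;
- $0<u_1\le t/(u_2\cdots u_m)$;
- $1/(8B)\le u_q\le1/(4B)$, if $q=m+1$.

These points have $u_1\le t^{1/2}$, and they belong to $\mathcal U_t$ for small $t$. Their volume is at least $ct\log^{m-1}(1/t)$.

Theorem 4 now bounds the risk by $Cn^{-1}\{Nt^2+1/F(t)\}$. Part (i) follows from (4.3).

(ii) If $N>1$, use Theorem 5 with $t=t_N$. If $N\le1$, take $\delta=c_0n^{-1/2}$, $\beta_j=\delta(\omega_j-\bar\omega)$, $p_i\equiv1$ and $f_i\equiv\delta\bar\omega$. This gives (4.4) with $f_i^0=0$ and $U_{ij}=1$. In both cases
$$\delta^2=c_0^2V(N)/n,\qquad n\delta^2P(U_{ij}=1)\le Cc_0^2. \tag{A.5}$$

Draw $\boldsymbol\omega$ uniformly from $\{-1,1\}^J$, and reveal all the $(\mathbf x_i,f_i^0,\mathbf U_i)$ to the statistician. The $\omega_j$ are then independent a posteriori. Each is observed in Gaussian noise with signal-to-noise ratio $s_j=\delta^2\sum_iU_{ij}/\sigma^2$. Given $s_j$, the expected posterior variance of $\omega_j$ is
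$$1-E\tanh(s_j+s_j^{1/2}Z)\ge1-s_j,\qquad Z\sim N(0,1),$$
because $\tanh$ is odd and 1-Lipschitz. By (A.5), $Es_j\le1/2$ for small $c_0$. The Bayes risk for $\beta_j$ is therefore at least $\delta^2(1-1/J)^2/2\ge\delta^2/8$. ∎

**Proof of Corollary 1.** We use the two-point argument of Low (1997). In the preceding construction, compare $\boldsymbol\omega=0$ with the $j$th unit vector. By (A.5), the Kullback–Leibler divergence between the two mixtures is at most $Cc_0^2$. For small $c_0$, their total variation distance is at most $1/2-a$. Under the first mixture, which is carried by $\Theta_0$, the interval then contains both $0$ and $\delta(1-1/J)$ with probability at least $1/2-a$. ∎

**Proof of Theorem 2.** Constants may now depend on $J$ and $\eta$. Choose $H$ with $2^H\asymp(n/\log^{m-1}n)^{1/3}$.

*Upper bound.* The case $m=1$ follows from Theorem 1, so let $m\ge2$. In Example 2 we have $|\mathcal L|\asymp H^{m-1}$, $W_{j,\mathbf k}\le1$ and $EW_{j,\mathbf k}\asymp v$. Write $w_r=x_j-x_{k_r}$. Where $W_{j,\mathbf k}>0$, both $|w_m|$ and the ratios $|w_r/w_{r+1}|$ are $O(2^{-cH})$. Thus $\ell_1\to1$ and $\ell_r\to0$ for $r>1$, and (a) and (b) hold for large $H$. We shall prove
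$$|E\{W_{j,\mathbf k}\Delta_{j,\mathbf k}f(\mathbf x)\}|\le C2^{-2H}. \tag{A.6}$$
Then (c) holds with $b=C2^{-H}H^{1-m}$, and Theorem 4 gives the upper bound in (4.2).

The function $f^{(m-1)}$ is Lipschitz. Let $g$ be its derivative. Let $p^{(0)},\dots,p^{(m)}$ be the densities of $x_j,x_{k_1},\dots,x_{k_m}$. Extend all of these by zero to $\mathbb R$, and put
$$R(x,w)=\frac1{(m-1)!}\int_0^1(1-u)^{m-1}g(x-uw)\,du.$$
By Taylor's formula, $R(x,w)=f[x,\dots,x,x-w]$, with $x$ repeated $m$ times, when $x$ and $x-w$ lie in $[0,1]$.

Divided differences of order $m-1$ are Lipschitz in their nodes, by the Hermite–Genocchi formula. The recursion at the nodes $x$ and $x-w_m$ therefore shows that, where $W_{j,\mathbf k}>0$,
$$f[x,x-w_1,\dots,x-w_m]=R(x,w_m)+O(2^{-cH}).$$

Let $\psi(w)=w\varphi(w)$ and $\psi_l(w)=2^l\psi(2^lw)$, so that $w\varphi(2^lw)=2^{-2l}\psi_l(w)$. Define
$$A_l(x)=\int\psi_l(w)p^{(m)}(x-w)R(x,w)\,dw,\qquad S_h=\sum\prod_{r<m}\psi_{l_r}*p^{(r)},$$
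where the sum is over $l_r\in I_r$, $r<m$, with $\sum_{r<m}l_r=h$. By (3.1) and independence, the expectation in (A.6) equals
$$2^{-2H}\Big\{\int_{1/4}^{3/4}p^{(0)}\sum_{l\in I_m}A_lS_{H-l}\,dx+O(H^{m-1}2^{-cH})\Big\}.$$
By the Cauchy–Schwarz inequality, it suffices to bound $\sum_l\|A_l\|_2^2$ and $\sum_h\|S_h\|_2^2$, with norms in $L^2(\mathbb R)$.

For the first sum, note that
$$|A_l(x)|\le C|\psi_l*p^{(m)}(x)|+C\int|\psi(s)|\,|R(x,2^{-l}s)-R(x,2^{-l})|\,ds.$$
Since $\psi$ is odd, $\widehat\psi$ is a Schwartz function vanishing at zero. Hence $\sum_l|\widehat\psi(2^{-l}\zeta)|^2\le C$.

The Fourier transform of $R(\cdot,w)$ is $\widehat g(\zeta)\mu(w\zeta)$, where $\mu$ is Lipschitz and $|\mu(\zeta)|\le C/|\zeta|$. Hence
$$\sum_l|\mu(2^{-l}s\zeta)-\mu(2^{-l}\zeta)|^2\le C,\qquad 1/2\le|s|\le2.$$
Plancherel's theorem gives $\sum_l\|A_l\|_2^2\le C(\|p^{(m)}\|_2^2+\|g\|_2^2)\le C$.

For the second sum, Parseval's identity and Hölder's inequality give
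$$\sum_h\|S_h\|_2^2\le\sup_\theta\prod_{r<m}\Big\|\sum_{l\in I_r}e^{\mathrm il\theta}\psi_l*p^{(r)}\Big\|_{2(m-1)}^2. \tag{A.7}$$
The multiplier $\Psi(\zeta)=\sum_{l\in I_r}e^{\mathrm il\theta}\widehat\psi(2^{-l}\zeta)$ satisfies $|\Psi(\zeta)|+|\zeta\Psi'(\zeta)|\le C$, uniformly in $\theta$ and $H$. By Mikhlin's theorem (Stein (1970, Chapter IV, Theorem 3)), such a multiplier is bounded on $L^p(\mathbb R)$ for $1<p<\infty$, with norm depending only on $C$ and $p$. So (A.7) is bounded, and (A.6) follows.

*Lower bound.* Take $j=1$ and $\delta=c_02^{-H}H^{1-m}$. Draw $\mathbf x$ and $\xi^0$ as in the proof of Theorem 5. Then draw $\mathbf l=(l_2,\dots,l_J)$, with nonnegative integer entries, with probability
$$\Phi_{\mathbf l}=\prod_{k\ge2}\varphi(s_k),\qquad s_k=2^{l_k}(x_1-x_k).$$
Let $\mathcal N$ consist of the $m$ genes with the largest $l_k$, breaking ties by label, and let $S=\sum_{k\in\mathcal N}l_k$. Let $l_*$ be the largest remaining $l_k$, or zero if none remains. If $l_*>0$, then $m=m_0$.

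Use the block of level $l_*+1$ nearest to $x_1$. Genes $k\geq 2$ outside $\mathcal N$ are at distance at least $2^{-l_*-1}$ from $x_1$, so they lie outside its bump. Define $\boldsymbol\phi$ as in Step 1 of that proof, taking the product (A.2) over $\mathcal N$. Each factor has the form $1+(u-x_1)2^{l_k}/s_k$ with $l_k\ge l_*$. Hence, on the support of $\Phi_{\mathbf l}$, the vector $\boldsymbol\phi$ and its derivatives in $\mathbf s$ up to order $J$ are bounded by $C2^{S+\vartheta l_*}$.

Put $\epsilon_0=(1-\vartheta)/2$ and
$$z=S+(\vartheta+\epsilon_0)l_*-H,\qquad \lambda=2^{z/2},\qquad \varrho_{\mathbf l}=2^{-\epsilon_0l_*-|z|/2}.$$
At most $C(S+1)^{m-1}(l_*+1)^J$ vectors $\mathbf l$ have given values of $S$ and $l_*$. Summing first over $S$ gives
$$\sum_{\mathbf l}\varrho_{\mathbf l}\le CH^{m-1}. \tag{A.8}$$

If $z<0$, apply a $\lambda$-move by $\delta\boldsymbol\phi$ to the block. This is allowed for small $c_0$, because $\|\delta\boldsymbol\phi\|_\infty/\lambda\le Cc_0H^{1-m}\varrho_{\mathbf l}$. If $z\ge0$, declare a failure. Let $\xi$ be the result and $U$ the indicator of failure.

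The probability of drawing $\mathbf l$ is at most $C2^{-S-l_*}=C2^{-H-z-\epsilon_0l_*}$. Since $r_0\ge3$, Proposition 1 and (A.8) give
$$P(U=1)\le C\sum_{\mathbf l}2^{-H-z-\epsilon_0l_*}\min(1,2^{r_0z/2})\le C2^{-H}H^{m-1}. \tag{A.9}$$

We next show that this construction is a mixture of models with independent intensities. Given $\mathbf x$, the density of $\xi$ relative to the base law is
$$g(\mathbf x,\xi)=1+\sum_{\mathbf l:z<0}\Phi_{\mathbf l}\,G_\lambda(\xi_{\mathcal B},\delta\boldsymbol\phi),$$
where the block $\mathcal B$ depends only on $\mathbf l$ and $x_1$.

Fix $x_1$ and $\xi$. Each summand is a smooth function of $\mathbf s\in\mathbb R^{J-1}$, supported in $[-2,2]^{J-1}$. By Proposition 1 and the chain rule, it and its derivatives up to order $J$ are bounded by $Cc_0H^{1-m}\varrho_{\mathbf l}$. Its Fourier transform is thus bounded by
$$Cc_0H^{1-m}\varrho_{\mathbf l}(1+\|\boldsymbol\zeta\|)^{-J},$$
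uniformly in $x_1$ and $\xi$. The function $e^{\mathrm i\boldsymbol\zeta'\mathbf s}$ factors over the genes. Fourier inversion and (A.8) therefore give
$$g(\mathbf x,\xi)=1+\operatorname{Re}\int\prod_{k=1}^Ja_k(x_k;\xi,\theta)\,\Lambda(d\theta),\qquad |a_k|\le1,$$
where $\theta=(\mathbf l,\boldsymbol\zeta)$ and $\Lambda$ is a positive measure of mass at most $Cc_0$.

Choose $0<\epsilon<1$ with $\{(1+\epsilon)/(1-\epsilon)\}^2\le\min(B,e^\eta)$. Let $Z_1,\dots,Z_J$ be uniform on the unit circle, subject to $\prod_kZ_k=1$. Expanding the product gives
$$E\prod_k\{1+\epsilon\operatorname{Re}(Z_ka_k)\}=1+2(\epsilon/2)^J\operatorname{Re}\prod_ka_k.$$
For small $c_0$, $g(\cdot,\xi)$ is consequently a mixture of such products and the constant one. Given $\xi$ and the mixing variables, $\mathbf x$ has a product density that satisfies Conditions R and E.

Take $f=f_\xi+\delta/J$ and $\beta_k=\delta(1\{k=1\}-1/J)$. Independent copies give a prior on $\Theta_\eta^{\rm ind}$ under which
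$$y_{ik}=f_{\xi_i^0}(x_{ik})+\delta U_i1\{k=1\}+\varepsilon_{ik}.$$
Compare it with the prior having $\boldsymbol\beta=0$, $p_i\equiv1$ and $f_i=f_{\xi_i^0}$. By (A.9), the Kullback–Leibler divergence between the two mixtures is at most
$$n\delta^2P(U=1)/(2\sigma^2)\le Cc_0^2\,n2^{-3H}H^{1-m}\le Cc_0^2.$$
The two values of $\beta_1$ differ by at least $\delta/2$. The two-point bound gives a risk of at least $c\delta^2$, which has the order stated in (4.2). ∎

**Proof of Theorem 3.** Apply Theorem 5 with $\boldsymbol\omega\in\{-1,1\}^J$ and $|\sum_j\omega_j|\le1$. Then $\|\boldsymbol\beta\|^2\ge3J\delta^2/4$. Under the mixture, the arrays are i.i.d. with exchangeable intensities. By symmetry, as in Proposition 1(ii) of Huang and Zhang (2005),
$$E(I-Q_1)=\frac{J-E\operatorname{rank}Q_1}{J-1}\,(I-\mathbf 1\mathbf 1'/J).$$
The scalar factor is at least $1-\kappa^*$.

The vector $(I-Q_1)f_1^0(\mathbf x_1)$ is exchangeable and orthogonal to $\mathbf 1$, so it has mean zero. By (4.4) and the law of large numbers, $\widehat{\boldsymbol\beta}_{LS}$ converges almost surely to a vector of norm at most
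$$\frac{\delta\,(E\|\mathbf U_1\|^2)^{1/2}}{1-\kappa^*}\le\frac{\delta\{CJF(t)\}^{1/2}}{1-\kappa^*}.$$
For a small constant $t$, this is at most $\delta J^{1/2}/2$. The limit is therefore at distance at least $c\delta J^{1/2}$ from $\boldsymbol\beta$. Fatou's lemma completes the proof. ∎
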